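\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\MI}{\mathcal I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Entropy decay at the rate of the spectral gap]{Fokker--Planck equations with heavy tailed equilibria whose logarithmic Sobolev constant equals the spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{\textbf{Abstract.}
An inverse Gamma density is the steady state of a family of Fokker--Planck equations with diffusion coefficients $x^{2+\delta}$, $0<\delta\le1$. We prove that the logarithmic Sobolev constant equals the spectral gap for exactly one of these equations, and that its exponent $\delta$ tends to $2/3$ as the Pareto index grows. The proof rests on a one-dimensional criterion which needs neither symmetry nor positive curvature. If the squared gradient of the first eigenfunction is unimodal, and this eigenfunction has a finite third moment, the two constants coincide if and only if that moment vanishes. For Cauchy-type densities on $\R$ with weight $(1+x^2)^\alpha$, $\alpha>1$, we show that they coincide for every tail exponent if and only if $\alpha\ge3/2$.}
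\end{center}

\section{Introduction}

Our subject is the comparison between the best constants in the weighted Poincar\'e and logarithmic Sobolev inequalities on the line, in particular for densities with polynomial tails.

Throughout, $X$ is a random variable with a smooth positive density $f$ on $\MI=(i_-,i_+)\subseteq\R$. Given a smooth positive weight $w$, let $\lambda$ and $\rho$ be the largest constants such that
\begin{align}
\lambda\,\Var[\phi(X)]&\le E\{w(X)\phi'(X)^2\},\label{Poi}\\
\rho\,\Ent[\phi^2(X)]&\le 2E\{w(X)\phi'(X)^2\}\label{LS}
\end{align}
for all bounded smooth $\phi$. Here $\Ent[Y]=E(Y\log Y)-E(Y)\log E(Y)$. By truncation and Fatou's lemma, both inequalities extend to smooth functions with $E\phi^2(X)<\infty$. Consider the Fokker--Planck equation
\begin{equation}\label{FP}
\partial_t h=\partial_x\big(wf\,\partial_x(h/f)\big)
\end{equation}
with no-flux boundary conditions. Its spectral gap is $\lambda$, and the variance of $h/f$ contracts by the factor $e^{-2\lambda t}$. The best exponential contraction factor for the entropy of $h$ relative to $f$ is $e^{-2\rho t}$. One always has $\rho\le\lambda$ \cite{BGL}.

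The constant $\rho$ is known up to a universal factor \cite{BG}. Explicit lower bounds follow from the Bakry--\'Emery criterion \cite{BE} and from its refinements by intertwining \cite{BJ,St}. Exact values are rare. The classical cases of equality $\rho=\lambda$ are the Gaussian \cite{Gr}, the interval \cite{Ro1} and the ultraspherical operators \cite{MW}; finite cycles were settled recently in \cite{FI}. All these examples are symmetric. There is a reason for this, which goes back to Rothaus \cite{Ro2}: equality forces the first eigenfunction to have zero third moment. For the Laguerre operator this condition fails, and $\rho<\lambda$ \cite{KS}.

A natural family without symmetry comes from the modeling of wealth distribution. For every $\delta$, the inverse Gamma density
\begin{equation}\label{IG}
f_{\kappa,m}(x)=\frac{m^\kappa}{\Gamma(\kappa)}\,\frac{e^{-m/x}}{x^{1+\kappa}},\qquad x>0,\quad \kappa,m>0,
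\end{equation}
is the steady state of
\begin{equation}\label{FPd}
\partial_th=\partial_x^2\big(x^{2+\delta}h\big)+\partial_x\Big(x^\delta\big((\kappa-1-\delta)x-m\big)h\Big),
\end{equation}
which is \eqref{FP} with $w=x^{2+\delta}$. For $0<\delta\le1$ and $\kappa>1+\delta$ this is, up to scaling, the model of Furioli, Pulvirenti, Terraneo and Toscani \cite{FPTT20}. In \cite{FPTT} the same authors derive functional inequalities by keeping the steady state fixed and varying the equation. They obtain lower bounds on $\rho$ for \eqref{FPd}, and for the Cauchy-type densities
\begin{equation}\label{cau}
f_\beta(x)=C_\beta(1+x^2)^{-\beta},\qquad x\in\R,\quad\beta>1/2,
\end{equation}
with weights $(1+x^2)^\alpha$, $1<\alpha<\beta$.

This suggests a question. \emph{Among the equations \eqref{FPd} with a given steady state, is there one along which the entropy decays at the full rate allowed by the spectral gap?} None of them can be made symmetric by a change of variable, because the variable in which the diffusion is constant ranges over a half-line.

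We prove that for every $\kappa>0$ there is exactly one such exponent $\delta_*(\kappa)$ in $(0,1]$, and that $\delta_*(\kappa)\to2/3$ as $\kappa\to\infty$. The main step is a converse to the observation of Rothaus. Suppose that the first eigenfunction $\psi$ has a finite third moment and that $w\psi'^2$ is unimodal. Then the single condition $E\psi^3(X)=0$ implies $\rho=\lambda$. We know of no earlier criterion of this kind without a symmetry assumption.

Section \ref{sec:gen} contains the general criterion, first for the weights of the Chernoff-type inequality of \cite{FPTT} and then for a prescribed weight. Section \ref{sec:heavy} applies it to Cauchy-type densities and then to inverse Gamma densities, where Theorem \ref{thm:IG} answers the question above.

\section{Logarithmic Sobolev inequalities with the Chernoff weight}\label{sec:gen}

Let $P>0$ and $Q$ be smooth functions on $\MI$ such that
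\begin{equation}\label{PQ}
(Pf)'+Qf=0,\qquad Q'>0.
\end{equation}
Thus $f$ is a steady state of the Fokker--Planck equation with diffusion $P$ and drift $Q$. Theorem 1 of \cite{FPTT} states that, if $Q$ changes sign, then
\begin{equation}\label{Ch}
\Var[\phi(X)]\le E\Big\{\frac{P(X)}{Q'(X)}\,\phi'(X)^2\Big\}
\end{equation}
for smooth $\phi$ of finite variance. This is closely related to the variational formula of Chen and Wang for the spectral gap, for which see \cite{BJ}. We ask when the same weight controls the entropy with no loss in the constant. We shall assume that
\begin{equation}\label{H}
\lim_{x\to i_\pm}P(x)f(x)=0,\qquad E|Q(X)|^3<\infty .
\end{equation}
In particular $EQ(X)=0$.

\subsection{From the variance to the entropy}

The argument works for a whole scale of functionals. With $\|\phi\|_p^p=E|\phi(X)|^p$, put
\[
D_p(\phi)=\frac{\|\phi\|_p^2-\|\phi\|_2^2}{p-2}\quad(p\ne2),\qquad D_2(\phi)=\frac12\Ent[\phi^2(X)].
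\]

\begin{thm}[Sobolev-type inequalities with the Chernoff weight]\label{thm:p}
Assume \eqref{PQ}, \eqref{H} and $EQ^3(X)=0$. Let $1<p<\infty$, and suppose that
\begin{equation}\label{M}
M(x):=\int_x^{i_+}PQQ'f\,dy\le\frac{p}{2(p-1)}\,P^2(x)Q'(x)f(x),\qquad x\in\MI.
\end{equation}
Then every bounded smooth $\phi$ satisfies
\begin{equation}\label{Sob}
D_p(\phi)\le E\Big\{\frac{P(X)}{Q'(X)}\,\phi'(X)^2\Big\},
\end{equation}
and the constant $1$ on the right is optimal.
\end{thm}

\begin{proof}
\emph{Step 1: the drift as a variable.} Set $\xi=Q(x)\in J=Q(\MI)$. Regard $n=f/Q'$, $\tau=PQ'$, $M$ and $\phi$ as functions of $\xi$, and let primes denote $\xi$-derivatives in the rest of the proof. Then $n$ is the density of $Q(X)$, the right side of \eqref{Sob} is $\int_J\tau\phi'^2n\,d\xi$, and $(\tau n)'=-\xi n$. Since $\tau n=Pf$ vanishes at both ends, Tonelli's theorem on each side of $0$ gives
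\begin{equation}\label{mom}
\int_J\tau n\,d\xi=EQ^2(X),\qquad\int_J\xi\tau n\,d\xi=\frac12EQ^3(X).
\end{equation}
Hence $M$ tends to zero at both ends of $J$. It increases for $\xi<0$ and decreases for $\xi>0$, so it is positive. In summary,
\begin{equation}\label{facts}
(\tau n)'=-\xi n,\qquad M'=-\xi\tau n,\qquad 0\le2(p-1)M\le p\,\tau^2n .
\end{equation}
These relations are invariant under the reflection $\xi\to-\xi$.

\emph{Step 2: a nonlinear Neumann problem.} We use the variational method of Rothaus \cite{Ro1,Ro2}. Suppose that \eqref{Sob} fails. By dominated convergence, there are $r\in(0,1)$ and a compact interval $[a,b]\subset J$ such that
\[
\mathcal J(\phi)=\int_a^b\tau\phi'^2\,d\nu-rD_p(\phi)
\]
takes a negative value. Here $\nu$ is the normalized restriction of $n\,d\xi$ to $[a,b]$, and the norms and $D_p$ now refer to $\nu$.

On the set of $\phi\in H^1(a,b)$ with $\|\phi\|_p=1$ we have
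\[
D_p(\phi)\le C\|\phi\|_\infty\le C'(1+\|\phi'\|_2).
\]
A minimizing sequence on this set is therefore bounded in $H^1$ and has a uniformly convergent subsequence. So the minimum $-c<0$ is attained, at a function $\phi$ which cannot be constant. Replacing it by $|\phi|$, we may take $\phi\ge0$.

By homogeneity, $\phi$ minimizes $\mathcal J+c\|\cdot\|_p^2$ on the whole of $H^1(a,b)$. Hence $\phi\in C^2[a,b]$ and
\begin{equation}\label{EL}
\tau\phi''-\xi\phi'+G(\phi)=0,\qquad\phi'(a)=\phi'(b)=0,
\end{equation}
where
\[
G(t)=r\,\frac{t^{p-1}-t}{p-2}-c\,t^{p-1}.
\]
For $p=2$ the fraction is to be read as $t\log t$. In all cases
\begin{equation}\label{G}
tG'(t)-(p-1)G(t)=rt,\qquad t>0.
\end{equation}

\emph{Step 3: a monotone quantity.} Put $v=\phi'$. After a reflection if necessary, there is an interval $(a_1,a_2)$ on which $v>0$, with $v(a_1)=v(a_2)=0$. On this interval $\phi$ is positive and smooth. Let
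\[
Y=\tau^2n\,v'=\tau n\big(\xi v-G(\phi)\big).
\]
Differentiating the last expression and using \eqref{facts} and \eqref{EL}, we find
\begin{equation}\label{Y}
Y'=\tau n\,v\,\big(1-G'(\phi)\big).
\end{equation}

We claim that $Y>0$ immediately to the right of $a_1$. Clearly $Y(a_1)\ge0$, so only the case $Y(a_1)=0$ needs attention. Then $G(\phi(a_1))=0$. If $G$ were Lipschitz near $\phi(a_1)$, uniqueness for the Cauchy problem would make $\phi$ constant near $a_1$. Hence $\phi(a_1)=0$ and $p\le2$. But then $G'(0^+)=-\infty$, and the claim follows from \eqref{Y}.

By Rolle's theorem, $Y$ has a first zero $a_3$ in $(a_1,a_2)$. Both $v$ and $v'$ are positive on $(a_1,a_3)$. Consider the function of Pohozaev type
\[
H=\phi\,Y-(p-1)Mv^2 .
\]
Using \eqref{Y}, then $\xi\tau nv=Y+\tau nG(\phi)$, and finally \eqref{G}, we obtain
\begin{align*}
H'&=vY+\tau n\,v\phi\big(1-G'(\phi)\big)+(p-1)\xi\tau n\,v^2-2(p-1)Mvv'\\
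&=p\,vY+\tau n\,v\big(\phi-\phi G'(\phi)+(p-1)G(\phi)\big)-2(p-1)Mvv'\\
&=(1-r)\,\tau n\,\phi v+\big(p\,\tau^2n-2(p-1)M\big)vv'.
\end{align*}
By \eqref{facts}, $H'>0$ on $(a_1,a_3)$. On the other hand,
\[
H(a_1)=\phi(a_1)Y(a_1)\ge0,\qquad H(a_3)=-(p-1)M(a_3)v^2(a_3)\le0 .
\]
This contradiction proves \eqref{Sob}.

\emph{Step 4: optimality.} For bounded $\eta$ we have $D_p(1+\varepsilon\eta)=\varepsilon^2\Var[\eta(X)]+o(\varepsilon^2)$. A smaller constant in \eqref{Sob} would thus give a smaller constant in \eqref{Ch}. This is impossible, since by \eqref{mom} the function $Q$ gives equality in \eqref{Ch}.
\end{proof}

\begin{rem}
Condition \eqref{M} reproduces two known ranges of exponents. For $f\propto(1-x^2)^{d/2-1}$ on $(-1,1)$ and $Q=x$, one has $M=\frac d{d+2}P^2f$. The condition becomes $(d-2)p\le2d$, which is the full range of the sharp Sobolev inequalities for zonal functions on the $d$-sphere \cite{BV}. For the density \eqref{cau} with $\beta>2$ and $Q=x$, one has $M=\frac{\beta-1}{\beta-2}P^2f$. The condition becomes $p\le2-2/\beta$, which is the range found by Bakry, Gentil and Scheffer \cite[Theorem 12]{BGS} in dimension one.
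\end{rem}

We call a function \emph{unimodal} if it is first nondecreasing and then nonincreasing. Monotone functions are included.

\begin{thm}[Log--Sobolev with the Chernoff weight]\label{thm:LS}
Assume \eqref{PQ} and \eqref{H}, and let $PQ'$ be unimodal. Then
\begin{equation}\label{LSC}
\Ent[\phi^2(X)]\le2E\Big\{\frac{P(X)}{Q'(X)}\,\phi'(X)^2\Big\}
\end{equation}
holds for all bounded smooth $\phi$ if and only if $EQ^3(X)=0$. In that case the constant $2$ is optimal.
\end{thm}

\begin{proof}
Let $EQ^3(X)=0$. In the variable $\xi$, the function $N=\tau^2n-M$ satisfies $N'=\tau'\tau n$. It is therefore unimodal. Since $M$ tends to zero at both ends of $J$, the lower limit of $N$ at each end is nonnegative. Hence $N\ge0$. This is \eqref{M} with $p=2$, and Theorem \ref{thm:p} applies.

The converse is the argument of Rothaus. We have
\[
(1+s)^2\log(1+s)^2=2s+3s^2+\tfrac23s^3+o(s^3),
\]
and the remainder is bounded by $C|s|^3$ on $\R$. For $\phi=1+\varepsilon Q$, dominated convergence gives
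\[
\Ent[\phi^2(X)]=2\varepsilon^2EQ^2(X)+\tfrac23\varepsilon^3EQ^3(X)+o(\varepsilon^3).
\]
By \eqref{mom}, the right side of \eqref{LSC} equals $2\varepsilon^2EQ^2(X)$. As $\varepsilon$ can have either sign, $EQ^3(X)=0$.
\end{proof}

\begin{rem}
If $Q(x)=x-EX$, then $P$ is the Stein kernel of $X$; see \cite{Sa} for earlier inequalities with weights built from it. Theorem \ref{thm:LS} shows that a unimodal Stein kernel is a logarithmic Sobolev weight, with constant $2$, whenever $X$ has zero skewness.

If $P=1$ and $f=e^{-V}$, then \eqref{LSC} is the Brascamp--Lieb inequality with the entropy in place of the variance. Bobkov and Ledoux \cite{BL00} observed that this version fails in general. Under \eqref{H}, and for $V''$ positive and unimodal, it holds exactly when $E\,V'(X)^3=0$.
\end{rem}

\subsection{The case of a prescribed weight}

When $w$ is given, we take for $Q$ the first eigenfunction. Let $F$ be the distribution function of $X$. We shall assume that
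\begin{equation}\label{T}
\int_\MI\frac{F(1-F)}{wf}\,dx<\infty .
\end{equation}
The following facts are classical in Sturm--Liouville theory. We prove them in the form needed here.

\begin{lem}\label{lem:psi}
Under \eqref{T} we have $\lambda>0$, and there is a bounded smooth function $\psi$ with $\psi'>0$ and $E\psi(X)=0$ such that
\begin{equation}\label{eig}
w(x)f(x)\psi'(x)=\lambda\int_x^{i_+}\psi f\,dy .
\end{equation}
Every nonconstant, nondecreasing, centered $C^1$ function of finite variance which solves \eqref{eig}, with some $\ell>0$ in place of $\lambda$, is a multiple of $\psi$.
\end{lem}

\begin{proof}
Let $k(x,y)=F(x\wedge y)(1-F(x\vee y))$ and $S(x)=k(x,x)$. The measure $d\sigma=S\,dx/(wf)$ is finite. To a function $\phi$ we associate $g$ by $\phi'\,dx=g\,d\sigma$. In the space $L^2(S\,d\sigma)$ we have $E\{w\phi'^2\}=\langle g,g\rangle$, and Hoeffding's covariance formula gives
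\[
\Var[\phi(X)]=\langle g,Tg\rangle,\qquad Tg(x)=\int_\MI\frac{k(x,y)}{S(x)}\,g(y)\,d\sigma(y).
\]
Since $0<k(x,y)\le\min\{S(x),S(y)\}$, the operator $T$ is symmetric and Hilbert--Schmidt, with positive kernel. Its norm is $1/\lambda$. By Jentzsch's theorem this is a simple eigenvalue, with a positive eigenfunction $g$.

Let $K\subset\MI$ be a compact interval and $A=\MI\setminus K$. Then
\[
g=\lambda T(g1_K)+\lambda T(g1_A),
\]
and the first term is bounded. The operator $\lambda T(\,\cdot\,1_A)$ has norm at most $\lambda\sigma(A)$ on $L^\infty$, and at most $\lambda\sqrt{\sigma(A)\sigma(\MI)}$ on $L^2(S\,d\sigma)$. For large $K$ its Neumann series converges in both spaces, so $g$ is bounded. The centered function defined by $\psi'\,dx=g\,d\sigma$ is therefore bounded. The equation $g=\lambda Tg$ is \eqref{eig}, and it implies smoothness.

A function $\chi$ as in the last assertion satisfies $E\{w\chi'^2\}=\ell\Var[\chi(X)]<\infty$, by Tonelli's theorem. It thus gives a nonnegative eigenfunction of $T$. This is not orthogonal to $g$, so it is a multiple of $g$.
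\end{proof}

As in \cite{FPTT}, let $y$ be the variable in which the diffusion is constant, $dy=dx/\sqrt w$. Write the density in this variable as $e^{-W(y)}=f\sqrt w$. The Bakry--\'Emery criterion uses the minimum of $W''$. The next result uses only its shape.

\begin{thm}[Equality of the two constants]\label{thm:w}
Assume \eqref{T}, and suppose that the set $\{y:W''(y)<\lambda\}$ is an interval. Then $\rho=\lambda$ if and only if $E\psi^3(X)=0$.
\end{thm}

\begin{proof}
The functions $Q=\psi$ and $P=w\psi'/\lambda$ satisfy \eqref{PQ} and \eqref{H}. Moreover $P/Q'=w/\lambda$ and $PQ'=q^2/\lambda$, where $q=\sqrt w\,\psi'=d\psi/dy$. By Theorem \ref{thm:LS}, it suffices to show that $q$ is unimodal.

In the variable $y$, equation \eqref{eig} gives $q_y-W'q=-\lambda\psi$. Differentiating once more,
\begin{equation}\label{q}
(e^{-W}q_y)_y=(W''-\lambda)\,q\,e^{-W}.
\end{equation}
If $q$ is not unimodal, there are $y_1<y_2$ with $q_y(y_1)<0<q_y(y_2)$. By \eqref{q}, $W''(y_3)>\lambda$ at some $y_3\in(y_1,y_2)$. The interval $\{W''<\lambda\}$ lies on one side of $y_3$, and by reflection we may suppose that it lies on the left. Then $e^{-W}q_y$ is nondecreasing to the right of $y_3$. Hence $q\ge q(y_2)>0$ to the right of $y_2$.

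The function $j=e^{-W}q=wf\psi'$ satisfies
\[
(\log j)_y=-\lambda\,\psi\,\psi_y/q^2 .
\]
Since $\psi$ is bounded and increasing, $\log j$ stays bounded to the right of $y_2$. But \eqref{eig} shows that $j\to0$ at the right end, a contradiction.
\end{proof}

\section{Sharp logarithmic Sobolev inequalities for heavy tailed densities}\label{sec:heavy}

\subsection{Cauchy--type densities}

Here the third moment vanishes by symmetry, and only the shape of $W''$ matters.

\begin{thm}[Log--Sobolev for Cauchy--type densities]\label{thm:C}
Let $X$ have density \eqref{cau}, with $\beta>1/2$, and let $w=(1+x^2)^\alpha$, with $\alpha>1$.
\begin{enumerate}
\item[(i)] If $\alpha\ge\min\{3/2,2\beta\}$, then $\rho=\lambda$.
\item[(ii)] If $3/2\le\alpha\le2$ and $2\beta+\alpha>3$, then for all bounded smooth $\phi$
\[
\Ent[\phi^2(X)]\le\frac{2}{2\beta+\alpha-3}\,E\{(1+X^2)^\alpha\phi'(X)^2\}.
\]
\item[(iii)] If $\alpha<3/2$ is fixed, then $\rho<\lambda$ for all sufficiently large $\beta$.
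\end{enumerate}
\end{thm}

\begin{proof}
The integrand in \eqref{T} is $O(|x|^{1-2\alpha})$, so Lemma \ref{lem:psi} applies. By uniqueness $\psi$ is odd, and $E\psi^3(X)=0$. A direct computation gives
\[
W''=(2\beta-\alpha)\,\zeta(x^2),\qquad\zeta(s)=(1+s)^{\alpha-2}\big(1+(\alpha-1)s\big),
\]
and $\zeta'(s)=(1+s)^{\alpha-3}\big(2\alpha-3+(\alpha-1)^2s\big)$. If $\alpha\ge2\beta$, then $W''\le0<\lambda$ everywhere. If $3/2\le\alpha<2\beta$, then $W''$ increases with $|x|$. In both cases Theorem \ref{thm:w} gives (i).

Next let $1<\alpha\le2$ and $2\beta+\alpha>3$. We apply \eqref{Ch} with
\[
P=(1+x^2)^{(3-\alpha)/2},\qquad Q=(2\beta+\alpha-3)\,x\,(1+x^2)^{(1-\alpha)/2}.
\]
By Bernoulli's inequality,
\[
\frac P{Q'}=\frac{(1+x^2)^2}{(2\beta+\alpha-3)\big(1+(2-\alpha)x^2\big)}\le\frac{(1+x^2)^\alpha}{2\beta+\alpha-3}.
\]
Thus $\lambda\ge2\beta+\alpha-3$, and (ii) follows from (i).

For (iii), fix $x_0\ne0$, put $s=x_0^2$, and test \eqref{LS} with $\phi^2(x)=f_\beta(x-x_0)/f_\beta(x)$. As $\beta\to\infty$, each absolute moment of $X$ of positive order tends to zero. Writing $X_0=X+x_0$, we get
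\begin{align*}
\Ent[\phi^2(X)]&=\beta\,E\log\frac{1+X_0^2}{1+X^2}\sim\beta\log(1+s),\\
E\{w\phi'^2\}&=\beta^2E\Big\{(1+X_0^2)^\alpha\Big(\frac{X_0}{1+X_0^2}-\frac X{1+X^2}\Big)^2\Big\}\sim\beta^2s(1+s)^{\alpha-2}.
\end{align*}
Together with the lower bound on $\lambda$, this yields
\[
\limsup_{\beta\to\infty}\frac\rho\lambda\le\frac{s(1+s)^{\alpha-2}}{\log(1+s)}=1+\Big(\alpha-\frac32\Big)s+O(s^2).
\]
The right side is less than $1$ for small $s$.
\end{proof}

\begin{rem}
In \cite{FPTT} it is shown that $\rho\ge2\beta-\alpha$ for $3/2\le\alpha<\beta$; the case $\alpha=2$ is due to Bobkov and Ledoux \cite{BL09}. Part (ii) improves this bound when $3/2<\alpha\le2$, and it does not require $\alpha<\beta$. At $\alpha=2$ it is the ultraspherical inequality of \cite{MW}. Part (iii) shows that the hypothesis on $W''$ cannot be dropped from Theorem \ref{thm:w}.
\end{rem}

\subsection{Inverse Gamma densities}

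For equation \eqref{FPd} the situation is reversed. The hypothesis on $W''$ always holds, and the third moment decides.

\begin{thm}[Log--Sobolev for inverse Gamma densities]\label{thm:IG}
Let $X$ have density \eqref{IG}, with $\kappa,m>0$. For $0<\delta\le1$, let $\lambda_\delta$ and $\rho_\delta$ be the best constants for the weight $x^{2+\delta}$. There is exactly one $\delta_*\in(0,1]$ such that $\rho_{\delta_*}=\lambda_{\delta_*}$. It depends only on $\kappa$, and
\[
\delta_*<\min\{1,2\kappa\},\qquad\delta_*=\frac23+O(\kappa^{-1/2})\quad\text{as }\kappa\to\infty .
\]
If $\kappa>1$, the common value satisfies
\begin{equation}\label{val}
m^{\delta_*}(\kappa+\delta_*-1)^{1-\delta_*}\le\rho_{\delta_*}\le m^{\delta_*}(\kappa+1)^{1-\delta_*}.
\end{equation}
\end{thm}

We have no formula for the eigenfunctions when $\delta<1$. We shall compare their skewness, that is, their standardized third moment, by a strict form of a theorem of van Zwet \cite{vZ}.

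\begin{lem}\label{lem:vZ}
Let $Z$ have a positive density on $\R_+$. Let $A$ and $B$ be smooth functions with positive derivatives, such that $B'/A'$ is strictly increasing and $A(Z)$, $B(Z)$ have finite third moments. Then the skewness of $A(Z)$ is strictly smaller than that of $B(Z)$.
\end{lem}

\begin{proof}
Normalize both variables to have mean $0$ and variance $1$. Then $B=\Theta(A)$, with $\Theta$ increasing and strictly convex. Since $E(B-A)=0$, the function $\Theta(t)-t$ changes sign. If it did so at a single point $t_1$, then $(B-A)(A+B-2t_1)$ would almost surely have one strict sign, although its mean is zero. So it changes sign at two points $t_1<t_2$, and it has the sign of $(t-t_1)(t-t_2)$.

Since $\Theta$ is increasing and fixes $t_1$ and $t_2$, the values $A$ and $B$ lie in the same one of the three intervals determined by these points. Using the equality of the first two moments, we conclude that
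\[
E(B^3-A^3)=3E\int_A^B(t-t_1)(t-t_2)\,dt>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:IG}]
\emph{Step 1: reduction to the skewness.} The variable $Z=m/X$ has the Gamma density $\gamma(z)=z^{\kappa-1}e^{-z}/\Gamma(\kappa)$. In this variable the weight becomes $m^\delta z^{2-\delta}$. We may therefore take $m=1$ and work with $\gamma$ and $w=z^{2-\delta}$.

Let $0<\delta<1$. The integrand in \eqref{T} is $O(z^{\delta-1})$ at zero and $O(z^{\delta-2})$ at infinity. Lemma \ref{lem:psi} gives a bounded eigenfunction $\psi_\delta$, increasing in $z$, which we normalize by $\psi_\delta(0)=-1$. Let $s(\delta)$ be the skewness of $\psi_\delta(Z)$. Up to a constant, $W=z-(\kappa-\delta/2)\log z$. Since $d/dy=z^{1-\delta/2}\,d/dz$,
\[
W''=\Big(1-\frac\delta2\Big)z^{1-\delta}+\frac\delta2\Big(\kappa-\frac\delta2\Big)z^{-\delta}.
\]
This is a convex function of $\log z$ if $\kappa\ge\delta/2$, and an increasing one otherwise. Its sublevel sets are intervals, so Theorem \ref{thm:w} gives
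\begin{equation}\label{iff}
\rho_\delta=\lambda_\delta\iff s(\delta)=0 .
\end{equation}

For $\delta=1$, take $P=z$ and $Q=z-\kappa$. Then $\lambda_1=1$ by \eqref{Ch}, and the eigenfunction $\psi_1=z/\kappa-1$ has skewness $s(1)=2/\sqrt\kappa>0$. Theorem \ref{thm:LS} gives $\rho_1<\lambda_1$. It remains to show that $s$ has exactly one zero in $(0,1)$.

\emph{Step 2: $s$ is strictly increasing on $(0,1)$.} Put $j_\delta=z^{2-\delta}\gamma\psi_\delta'$. By \eqref{eig}, $j_\delta'=-\lambda_\delta\psi_\delta\gamma$, and $j_\delta$ vanishes at $0$ and at $\infty$. For $0<\delta<\eta<1$, consider the Wronskian
\[
\omega=\frac{j_\delta j_\eta'-j_\eta j_\delta'}{\gamma}=\lambda_\delta\psi_\delta j_\eta-\lambda_\eta\psi_\eta j_\delta .
\]
It tends to zero at both ends, and its derivative
\[
\omega'=\frac{j_\delta j_\eta}{z^2\gamma}\big(\lambda_\delta z^\delta-\lambda_\eta z^\eta\big)
\]
is first positive and then negative. Hence $\omega>0$, and $j_\eta/j_\delta$ is increasing. It follows that $\psi_\eta'/\psi_\delta'=z^{\eta-\delta}j_\eta/j_\delta$ is strictly increasing. By Lemma \ref{lem:vZ}, $s(\delta)<s(\eta)$.

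\emph{Step 3: $s$ is negative near $0$.} Let $u=z^{1-\delta}\psi_\delta'=j_\delta/(z\gamma)$. Since $(z\gamma)'=(\kappa-z)\gamma$,
\begin{equation}\label{u1}
zu'+(\kappa-z)u=-\lambda_\delta\psi_\delta .
\end{equation}
Thus $z^2\gamma u'=-\lambda_\delta z\gamma\psi_\delta-(\kappa-z)j_\delta$. This function tends to zero at both ends, because $j_\delta\le C\min\{F,1-F\}$. Its derivative is
\begin{equation}\label{u2}
(z^2\gamma u')'=j_\delta\,\big(1-\lambda_\delta z^{\delta-1}\big),
\end{equation}
which is first negative and then positive. Therefore $u'<0$.

By Lemma \ref{lem:vZ}, $s(\delta)$ is smaller than the skewness of $(Z^\delta-1)/\delta$. This variable is dominated by $Z+|\log Z|$, and it tends to $\log Z$ as $\delta\to0$. The third central moment of $\log Z$ is
\[
(\log\Gamma)'''(\kappa)=-2\sum_{k\ge0}(\kappa+k)^{-3}<0 .
\]
Hence $s(\delta)<0$ for small $\delta$.

\emph{Step 4: $s$ is continuous on $(0,1]$.} From $j_\delta=-\lambda_\delta\int_0^z\psi_\delta\gamma$ we get $u(0^+)=\lambda_\delta/\kappa$. As $u$ decreases,
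\begin{equation}\label{dom}
0<\psi_\delta'\le\frac{\lambda_\delta}\kappa z^{\delta-1},\qquad-1\le\psi_\delta\le-1+\frac{\lambda_\delta}{\kappa\delta}z^\delta .
\end{equation}
Taking expectations in the last inequality gives a lower bound on $\lambda_\delta$. Testing \eqref{Poi} with $\phi=z$ gives an upper bound:
\begin{equation}\label{lam}
\frac{\kappa\delta}{EZ^\delta}\le\lambda_\delta\le\frac{EZ^{2-\delta}}\kappa\le(\kappa+1)^{1-\delta}.
\end{equation}
The last step is Jensen's inequality for the density $z\gamma/\kappa$.

Let $\delta_k\in(0,1)$ tend to $\delta\in(0,1]$. By \eqref{dom}, \eqref{lam} and the Arzel\`a--Ascoli theorem, along a subsequence $\lambda_{\delta_k}\to\ell>0$ and $\psi_{\delta_k}\to\chi$ locally uniformly on $[0,\infty)$. Moreover $|\psi_{\delta_k}|\le C(1+z)$. So all moments converge, and we can pass to the limit in \eqref{eig}. The function $\chi$ is nondecreasing and centered, $\chi(0)=-1$, and
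\[
z^{2-\delta}\gamma\chi'=\ell\int_z^\infty\chi\gamma .
\]
If $\delta<1$, Lemma \ref{lem:psi} gives $\chi=\psi_\delta$. If $\delta=1$, we integrate this equation over $\R_+$ and then integrate by parts:
\[
E\{Z\chi'(Z)\}=\ell\,E\{(Z-\kappa)\chi(Z)\}=\ell\,E\{Z\chi'(Z)\}.
\]
Hence $\ell=1$, and the computation leading to \eqref{u2} shows that $z^2\gamma\chi''$ is constant. Since $\chi'$ is bounded by \eqref{dom}, this constant is zero, and $\chi=\psi_1$. In both cases the limit does not depend on the subsequence, so $s(\delta_k)\to s(\delta)$.

Steps 2--4 and $s(1)>0$ show that $s$ has exactly one zero $\delta_*$, and that $\delta_*<1$. By \eqref{iff}, the first assertion is proved.

\emph{Step 5: location of $\delta_*$.} One integration by parts gives
\[
\lambda_\delta E\psi_\delta^3(Z)=2E\{Z^\delta u^2\psi_\delta\}.
\]
We insert \eqref{u1} and integrate by parts the term containing $u^2u'$. There are no boundary terms, since $u$ is bounded. The result is
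\[
\lambda_\delta^2\,E\psi_\delta^3(Z)=\frac43\,E\Big\{Z^\delta u^3\Big(Z-\kappa+\frac\delta2\Big)\Big\}.
\]
This is positive when $\delta\ge2\kappa$. Hence $\delta_*<2\kappa$.

Now let $\kappa>1$ and $0<\delta<1$. Apply \eqref{Ch} with $P=z^\delta$ and $Q=z^\delta-(\kappa+\delta-1)z^{\delta-1}$. By the weighted inequality of arithmetic and geometric means,
\[
Q'=\delta z^{\delta-1}+(1-\delta)(\kappa+\delta-1)z^{\delta-2}\ge(\kappa+\delta-1)^{1-\delta}z^{2\delta-2}.
\]
So $\lambda_\delta\ge(\kappa+\delta-1)^{1-\delta}$. Together with \eqref{lam}, this proves \eqref{val}.

Finally, test \eqref{LS} with $\phi^2=t^{-\kappa}e^{(1-1/t)z}$, where $t>0$ and $t\ne1$. Then $\phi^2\gamma$ is the density of $tZ$, and
\[
\Ent[\phi^2(Z)]=\kappa(t-1-\log t),\qquad2E\{w\phi'^2\}=\tfrac12(t-1)^2t^{-\delta}EZ^{2-\delta}.
\]
At $\delta=\delta_*$, the lower bound in \eqref{val} and the last inequality in \eqref{lam} give
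\[
1-\frac2\kappa\le\Big(\frac{\kappa+\delta_*-1}{\kappa+1}\Big)^{1-\delta_*}\le\frac{(t-1)^2\,t^{-\delta_*}}{2(t-1-\log t)}.
\]
As $t\to1$, the right side is $1+(\frac23-\delta_*)(t-1)+O((t-1)^2)$, uniformly in $\delta_*\in(0,1)$. The two choices $t=1\pm\kappa^{-1/2}$ yield $|\delta_*-\frac23|\le C\kappa^{-1/2}$ for large $\kappa$.
\end{proof}

\begin{rem}
The limit $2/3$ has a statistical meaning. The variable in which \eqref{FPd} has constant diffusion is proportional to $Z^{\delta/2}$. For $\delta=2/3$ this is the cube root, which Wilson and Hilferty \cite{WH} used to make a Gamma variable nearly Gaussian. In the notation of \cite{FPTT}, where the weight is $x^{2\alpha}$, the distinguished exponent tends to $\alpha=4/3$.
\end{rem}

\section{Conclusions}

Under the unimodality and integrability assumptions of Theorem \ref{thm:LS}, the skewness of the first eigenfunction is the only obstruction to equality between the logarithmic Sobolev constant and the spectral gap. Along the family \eqref{FPd} this skewness varies monotonically and changes sign. Each inverse Gamma density therefore selects one equation of the family, with $0<\delta<1$, whose entropy decays at the spectral rate.

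We have not found a closed formula for $\delta_*(\kappa)$, and we have not determined $\rho_\delta$ for the other exponents. For Cauchy-type densities with $1<\alpha<3/2$, the exact set of values of $\beta$ for which $\rho=\lambda$ also remains to be found.

\end{document}
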